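\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}

\title{Vapnik--Chervonenkis and Littlestone bounds for the discrepancy of variance bounding Markov chains}
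\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected discrepancy of $n$ independent samples, with respect to a countable class of test sets of VC dimension $v$, is $O(\sqrt{v/n})$. We determine what becomes of this bound for stationary reversible Markov chains, a question raised by Dick and Rudolf. If $r$ is the inverse spectral gap and $\tau$ an averaged mixing time, the expected discrepancy is at most of order
$\min\{1,\sqrt{vr/n}+(v\tau/n)\log(e+n/(v\tau))\}$.
This is the exact worst-case order for $v\ge2$, $r\ge2$, $\tau\ge4r$ and all $n$. A spectral gap alone gives no bound. For one class of VC dimension two and every $n$, there is a chain with gap close to one all of whose trajectories of length $n$ have discrepancy close to one. Moreover, a class of VC dimension at most four cannot be learned from a trajectory whose length depends only on the gap. For classes of Littlestone dimension $L$, in contrast, we prove the bound $O(\sqrt{vr/n}+rL^4\log(2L)/n)$, with no assumption on mixing times or bracketing numbers. Finite Littlestone dimension is the weakest sufficient condition that can be checked on boundedly many points, up to a fixed Boolean operation on the class.
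\end{abstract}

\section{Introduction}

A Markov chain sample is usually asked to represent its target distribution $\pi$ on many sets at once. Given a class $\A$ of test sets, the quality of the points $x_1,\dots,x_n$ is measured by the star-discrepancy
\[
 D^*_{\A,\pi}(x_1,\dots,x_n)=\sup_{A\in\A}\Big|\frac1n\sum_{i=1}^n1_A(x_i)-\pi(A)\Big|.
\]
For independent points the work of Talagrand \cite{Ta94} and Haussler \cite{Ha95} gives the order $\sqrt{v/n}$, where $v$ is the Vapnik--Chervonenkis (VC) dimension of $\A$. This estimate is the basis of the tractability theorem of Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01}.

Dick and Rudolf \cite{DR14}, extending \cite{DRZ16}, studied reversible chains which are variance bounding, that is, which have a spectral gap $1/r$. For a single test set, $n$ steps of such a chain are as good as about $n/r$ independent samples. For a stationary start they proved that some driver sequence yields a discrepancy of order
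\begin{equation}\label{eq:DR}
 \sqrt{\frac{r\log|\Gamma_\delta|}{n}}+\delta,
\end{equation}
where $\Gamma_\delta$ is a $\delta$-cover, a family of sets which encloses every test set from inside and outside up to measure $\delta$. They point out that no Markov chain version of the Talagrand--Haussler results was available to them, and they ask whether entropy arguments give better estimates. The natural guess is the bound $\sqrt{vr/n}$ for every class of VC dimension $v$.

Existing VC bounds for dependent samples use more than a spectral gap. Adams and Nobel \cite{AN10} proved uniform convergence for every stationary ergodic process, without a rate. Rates follow from blocking \cite{Yu94} or regeneration \cite{Ad08,BP19}, with constants that involve mixing coefficients or return times. The bounds of Gamarnik \cite{Ga03} for finite chains involve the number of states, and \cite{DDDJ19} works under Dobrushin-type conditions. For regression with square loss, Ziemann, Tu, Pappas and Matni \cite{ZTPM24} showed that mixing can be confined to a lower order term. In high dimension the mixing time may be far larger than $r$, so it matters whether such additional parameters are really needed.

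We show that the natural guess is false and find the correct bound. We then identify the combinatorial condition on $\A$ under which the spectral gap does suffice.

\subsection{Main results}

Classes of test sets are countable, and $a\lesssim b$ means that $a\le Cb$ with an absolute constant $C$. Let $D_n$ be the star-discrepancy of $n$ steps of a stationary, reversible, variance bounding chain. Let $\tau$ be its total variation mixing time, averaged over time and over the starting point (Definition~\ref{def:times}). If $\A$ has VC dimension at most $v$, we prove in Theorem~\ref{thm:upper} that
\begin{equation}\label{eq:main1}
 \E D_n\lesssim\sqrt{\frac{vr}{n}}+\frac{v\tau}{n}\log\Big(e+\frac{n}{v\tau}\Big).
\end{equation}
For $v\ge2$, $r\ge2$ and $\tau\ge4r$ the right-hand side, truncated at one, is the exact worst-case order, including the logarithm (Theorem~\ref{thm:lower}).

Without a bound on $\tau$, neither a careful choice of the driver sequence nor a different statistical procedure rescues the VC theory (Theorem~\ref{thm:fail}). There is a class of VC dimension two such that, for every $n$, some chain with absolute spectral gap close to one has discrepancy close to one along \emph{every} trajectory of length $n$. There is also a class of VC dimension at most four for which, in the worst case over such chains, no rule trained on $n$ labelled steps classifies an independent point appreciably better than a coin toss.

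The main positive result replaces the mixing time by a parameter of the class alone. If $\A$ has Littlestone dimension at most $L$ (Definition~\ref{def:L}), then Theorem~\ref{thm:L} gives
\begin{equation}\label{eq:main2}
 \E D_n\lesssim\sqrt{\frac{vr}{n}}+\frac{rL^4\log(2L)}{n}.
\end{equation}
This applies to classes which have no $\delta$-covers of bounded size. Some factor at least linear in $L$ is necessary in the second term; we do not claim that the exponent four is optimal.

The Littlestone dimension is known to govern uniform laws of large numbers for martingales \cite{RST15,ABDMNY21}. Those laws compare the sample with its conditional distributions given the past. The difficulty here is to compare the conditional distributions with $\pi$, when they may be almost singular to $\pi$. We do this by running the chain along a branching tree (Proposition~\ref{prop:mix}). The argument uses the idea of stable hypotheses, developed for private learning in \cite{BLM20,GGKM21}.

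Theorem~\ref{thm:converse} is a converse. Let $\A^\oplus$ arise from $\A$ by taking parities over two sets and two points. Then $\A$ has finite Littlestone dimension if and only if, for some $k$, the spectral gap controls the discrepancy of every class whose patterns on $k$ points occur in $\A^\oplus$.

We also improve \eqref{eq:DR}: the size of the $\delta$-cover enters only a term of order $1/n$ (Theorem~\ref{thm:cover}). For anchored boxes in $\R^d$ and an arbitrary target this gives the order $\sqrt{dr/n}$, without logarithmic factors.

\subsection{Outline}

Section~\ref{sec:back} fixes the notation and collects tools. Section~\ref{sec:upper} contains the proof of \eqref{eq:main1} and treats $\delta$-covers and non-stationary starts. The examples which give the lower bounds are built in Section~\ref{sec:lower}. In Section~\ref{sec:L} we prove \eqref{eq:main2} and its converse. Section~\ref{sec:app} applies the results to boxes and to hyperplanes over finite fields.

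\section{Background on Markov chains and test sets}\label{sec:back}

Let $G$ be a standard Borel space and let $K$ be a transition kernel on $G$, reversible with respect to a probability measure $\pi$. We use the same letter for a kernel and for its operator on $L_2(\pi)$, and write $L_2^0$ for the functions of mean zero. Unless stated otherwise, $(X_i)_{i\ge1}$ is a chain with kernel $K$ and $X_1\sim\pi$, and $D_n=D^*_{\A,\pi}(X_1,\dots,X_n)$. We put $\|\mu-\pi\|_{\rm tv}=\sup_B|\mu(B)-\pi(B)|$.

\begin{definition}\label{def:times}
Let $\Lambda$ be the supremum of the spectrum of $K$ on $L_2^0$. The kernel is \emph{variance bounding} if $\Lambda<1$, and its \emph{relaxation time} is $r=1/(1-\max\{\Lambda,0\})$. With $\bar K_t=\frac1t\sum_{j=1}^tK^j$, its \emph{averaged mixing time} is
\[
 \tau=\inf\Big\{t\in\mathbb N:\int_G\|\bar K_t(x,\cdot)-\pi\|_{\rm tv}\,\pi(\rd x)\le\frac14\Big\}.
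\]
\end{definition}

The number $\tau$ is at most a constant multiple of the usual worst-case mixing time. It is finite for every positive Harris recurrent chain, periodic or not. From now on $K$ is reversible and variance bounding.

For a class $\sS$ and a sequence $X=(X_i)$, the largest number of visits to one set is denoted by
\[
 N_n(\sS;X)=\sup_{B\in\sS}\sum_{i=1}^n1_B(X_i).
\]
Random thinning reduces our problems to chains with a large absolute spectral gap.

\begin{lemma}\label{lem:thin}
Let $0<p\le1/(2r)$, $m=\lceil np\rceil$ and $Q=\sum_{j\ge1}p(1-p)^{j-1}K^j$. Then $\|Q\|_{L_2^0\to L_2^0}\le1/2$. If $Y$ is a stationary chain with kernel $Q$, then
\begin{align}
 \E N_n(\sS;X)&\le p^{-1}\big(\E N_{2m}(\sS;Y)+1\big),\label{eq:thin1}\\
 \E D_n&\le2\,\E D^*_{\A,\pi}(Y_1,\dots,Y_m)+2(np)^{-1/2}\qquad\text{if }np\ge1.\label{eq:thin2}
\end{align}
\end{lemma}

\begin{proof}
For $\lambda\in[-1,\Lambda]$ we have $|p\lambda/(1-(1-p)\lambda)|\le pr$, so the norm bound follows from the spectral theorem. Retain each index $i\ge1$ independently with probability $p$. The retained states form a copy of $Y$. Let $J$ be the number of retained indices up to $n$. For bounded $f$,
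\[
 \sum_{i\le n}f(X_i)=p^{-1}\,\E\Big[\sum_{j\le J}f(Y_j)\,\Big|\,X\Big].
\]
Both estimates follow from Jensen's inequality, because $\E(J-2m)_+\le\operatorname{Var}(J)/(4m)\le1$ and $\E|J-m|\le\sqrt{np}+1$.
\end{proof}

We need a Bernstein inequality of the kind proved in \cite{Le98}. In the present case the proof is short.

\begin{lemma}\label{lem:bern}
Let $Y$ be as in Lemma~\ref{lem:thin}. Let $\mathcal F\subset L_2^0$ be finite, with $|f|\le1$ and $\|f\|_2\le\sigma$ for all $f\in\mathcal F$. Then for every $k\ge 1$
\[
 \E\max_{f\in\mathcal F}\Big|\sum_{j\le k}f(Y_j)\Big|\lesssim\sigma\sqrt{k\log(2|\mathcal F|)}+\log(2|\mathcal F|).
\]
\end{lemma}

\begin{proof}
Let $|\theta|\le1/4$ and $\phi=e^{2\theta f}-1$. Then $|\phi|\le1$, $\|\phi\|_2\le4|\theta|\sigma$ and $\int\phi\,\rd\pi\le4\theta^2\sigma^2$. For $g=a+h$, with $a$ constant and $h\in L_2^0$, we obtain
\begin{align*}
 \|e^{\theta f}Qg\|_2^2&\le a^2(1+4\theta^2\sigma^2)+2a\langle\phi,Qh\rangle+2\|Qh\|_2^2\\
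 &\le a^2(1+12\theta^2\sigma^2)+4\|Qh\|_2^2\le(1+12\theta^2\sigma^2)\|g\|_2^2.
\end{align*}
Hence $\E\exp(\theta\sum_{j\le k}f(Y_j))=\langle1,(e^{\theta f}Q)^k1\rangle\le e^{6k\theta^2\sigma^2}$. The expected maximum is therefore at most $\theta^{-1}\log(2|\mathcal F|)+6k\theta\sigma^2$ for $0<\theta\le1/4$, and we optimize over $\theta$.
\end{proof}

The \emph{traces} of $\A$ on a set $S$ are the sets $A\cap S$ with $A\in\A$. The VC dimension is the largest size of a set all of whose subsets are traces. Such a set is called shattered. Throughout, $v\ge1$ is an integer upper bound for the VC dimension of $\A$. We use three classical facts, the last two of which hold for every probability measure $\pi$.
\begin{enumerate}[(F1)]
\item (Sauer--Shelah lemma.) There are at most $(es/v)^v$ traces on $s\ge v$ points. Since $(10e)^2<2^{10}$, the class $\{A\sd A':A,A'\in\A\}$ has VC dimension less than $10v$.
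\item (Haussler \cite{Ha95}.) For $0<\delta\le1$ there is $\sN\subseteq\A$ with $\log|\sN|\lesssim v\log(e/\delta)$ such that each $A\in\A$ satisfies $\pi(A\sd A')\le\delta$ for some $A'\in\sN$.
\item (The $\varepsilon$-net theorem \cite{HW87,BEHW89}.) For $0<\varepsilon\le1/2$ there is a set of $O((v/\varepsilon)\log(1/\varepsilon))$ points which meets each $A\in\A$ with $\pi(A)>\varepsilon$.
\end{enumerate}
By monotone convergence we may assume that $\A$ is finite in all proofs of upper bounds.

\section{Monte Carlo rate of convergence}\label{sec:upper}

\subsection{Useful tools: chaining and small sets}

Chaining produces the expected leading term, and leaves a remainder which concerns only the class of small sets
\[
 \A_\delta=\{A\sd A':A,A'\in\A,\ \pi(A\sd A')\le\delta\}.
\]

\begin{proposition}\label{prop:chain}
If $\A$ is finite, then
\begin{equation}\label{eq:finite}
 \E D_n\lesssim\sqrt{\frac{vr}{n}}+\frac{r\log|\A|}{n}.
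\end{equation}
For any $\A$ and $0<\delta\le1$,
\begin{equation}\label{eq:reduce}
 \E D_n\lesssim\sqrt{\frac{vr}{n}}+\frac{vr\log(e/\delta)}{n}+\delta+\frac{\E N_n(\A_\delta;X)}{n}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $n\ge2vr$. Apply Lemma~\ref{lem:thin} with $p=1/(2r)$, so that $m\ge v$. Let $J\ge1$ be minimal with $v2^J\ge\log|\A|$, and put $\delta_j=2^{1-2^j}$. For $0\le j<J$ let $\sN_j$ be given by (F2) with accuracy $\delta_j$, where $\sN_0$ is a singleton, and let $\sN_J=\A$. Then $\log|\sN_j|\lesssim v2^j$ for all $j$. Link each $A\in\sN_j$ to some $A'\in\sN_{j-1}$ with $\pi(A\sd A')\le\delta_{j-1}$. Lemma~\ref{lem:bern}, applied at each level to the centered versions of $(1_A-1_{A'})/2$, gives
\[
 \E D^*_{\A,\pi}(Y_1,\dots,Y_m)\lesssim\frac1{\sqrt m}+\sum_{j=1}^J\Big(\sqrt{\frac{\delta_{j-1}v2^j}{m}}+\frac{v2^j}{m}\Big)\lesssim\sqrt{\frac vm}+\frac{\log|\A|}{m}.
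\]
Now \eqref{eq:thin2} yields \eqref{eq:finite}. For \eqref{eq:reduce} apply \eqref{eq:finite} to the class $\sN$ of (F2). Replacing $A$ by its approximation in $\sN$ changes the error by at most $\delta+N_n(\A_\delta;X)/n$.
\end{proof}

For independent points, a very small set from a VC class receives only $O(v)$ visits. This follows from double sampling with a large second sample.

\begin{lemma}\label{lem:iid}
Let $Z_1,\dots,Z_k$ be i.i.d. Let $\sS$ have VC dimension at most $w$, where $w\ge1$, and assume $\P(Z_1\in B)\le(w/k)^2$ for all $B\in\sS$. Then $\E N_k(\sS;Z)\le16w$.
\end{lemma}

\begin{proof}
We may assume $k\ge16w$. Let $j\ge8w$ and draw $\lceil k^2/w\rceil$ further points. Suppose some $B\in\sS$ contains at least $j$ of the first $k$ points. With conditional probability at least $1/2$, it contains at most $4w$ of the further points. In that case at least half of its sample points are among the first $k$.

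Given the unordered pooled sample, the first $k$ points form a uniformly random subset. For a fixed trace with $t$ points, the probability that at least $i=\max\{j,\lceil t/2\rceil\}$ of them fall into this subset is at most $2^t(w/k)^i\le(4w/k)^j$. By (F1),
\[
 \P(N_k(\sS;Z)\ge j)\le2(3ek^2/w^2)^w(4w/k)^j\le2(k/w)^{3w-j/2}.
\]
The sum of these bounds over $j\ge8w$ is at most one.
\end{proof}

\subsection{Discrepancy bounds}

\begin{theorem}\label{thm:upper}
Let $K$ be reversible, with relaxation time $r<\infty$ and averaged mixing time $\tau<\infty$. Let $\A$ be countable with VC dimension at most $v$. Then the stationary chain satisfies, for all $n$,
\[
 \E D_n\lesssim\sqrt{\frac{vr}{n}}+\frac{v\tau}{n}\log\Big(e+\frac n{v\tau}\Big).
\]
\end{theorem}

\begin{proof}
Let $t$ be the smallest multiple of $\tau$ with $t\ge r$. Then $t=\tau$ or $t\le2r$, so we may assume $n\ge vt$. Use Lemma~\ref{lem:thin} with $p=1/(2t)$, and put $k=2m$ and $\delta=(v/k)^2$. Note that $v\le n/t\le k\le3n/t$. We claim that
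\begin{equation}\label{eq:claim}
 \E N_k(\A_\delta;Y)\lesssim v\log(ek/v).
\end{equation}
Given this, \eqref{eq:thin1} and \eqref{eq:reduce} show that $\E D_n\lesssim\sqrt{vr/n}+(vt/n)\log(en/(vt))$. If $t=\tau$ we are done. If $t\le2r$, the second term is dominated by the first.

To prove \eqref{eq:claim} we first derive a minorization from reversibility, in the manner of \cite{AD87}. The kernel $\bar K_t$ is the product of $\bar K_\tau$ and a kernel which preserves $\pi$. Thus the symmetric measure $\pi(\rd x)\bar K_t(x,\rd y)$ is within total variation distance $1/4$ of $\pi\otimes\pi$. Let $\kappa(x,y)$ be the density of its absolutely continuous part, chosen symmetric and truncated at one. Then $\iint\kappa\,\rd\pi\,\rd\pi\ge3/4$, so the set
\[
 S=\Big\{x:\int\kappa(x,z)\,\pi(\rd z)\ge\frac23\Big\}
\]
has $\pi(S)\ge1/4$. Since $ab\ge a+b-1$ for $a,b\in[0,1]$, we have $\int\kappa(x,z)\kappa(z,y)\,\pi(\rd z)\ge1/3$ for $x,y\in S$. Also $Q\ge pt(1-p)^t\bar K_t\ge\bar K_t/4$. Therefore
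\[
 R(x,\rd y)=Q^2(x,\rd y)-\tfrac1{48}1_S(x)1_S(y)\,\pi(\rd y)
\]
is a nonnegative kernel for almost every $x$. It is self-adjoint, so its norm is the supremum of $\langle g,Rg\rangle$ over unit vectors $g\ge0$. Writing $g=a+h$ with $h\in L_2^0$, we have
\[
 \langle g,Rg\rangle\le1-\tfrac34\|h\|_2^2-\tfrac1{48}\big(a/4-\|h\|_2\big)_+^2 .
\]
As $a^2+\|h\|_2^2=1$ and $a\ge0$, it follows that $\|R\|\le\rho$ for an absolute constant $\rho<1$.

The odd terms of $Y$, and also the even terms, form a stationary chain with kernel $Q^2$. Split such a chain as in \cite{Nu78}: a transition drawn from $Q^2-R$ starts a new tour, with initial law $\pi_S=\pi(\cdot\mid S)$. The tours are i.i.d., and the segment before the first tour has expected length $\sum_{j\ge0}\langle1,R^j1\rangle\lesssim1$. This segment and the first $k$ tours contain the first $k$ states.

The state of a tour at age $j\ge0$ has the sub-probability law $\pi_SR^j\le4\pi$, whose mass is at most $2\rho^j$. If the tour has ended, we use an extra point lying in no test set. For fixed $j$, Lemma~\ref{lem:iid} with $w=10v$ applies to the states of age $j$ in the first $k$ tours. Their expected contribution is thus at most $\min\{160v,2k\rho^j\}$. Summation over $j$ gives \eqref{eq:claim}.
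\end{proof}

Following \cite{DR14}, a finite family $\Gamma_\delta$ of measurable sets is a \emph{$\delta$-cover} of $\A$ if each $A\in\A$ satisfies $A^-\subseteq A\subseteq A^+$ for some $A^\pm\in\Gamma_\delta$ with $\pi(A^+\setminus A^-)\le\delta$. Chaining with such covers was used for independent samples in \cite{Ai11}.

\begin{theorem}\label{thm:cover}
Let $K$ be reversible with relaxation time $r<\infty$. Let $\A$ be countable with VC dimension at most $v$, and let $\Gamma_\delta$ be a $\delta$-cover of $\A$. Then the stationary chain satisfies
\[
 \E D_n\lesssim\sqrt{\frac{vr}{n}}+\frac{r\log|\Gamma_\delta|}{n}+\delta.
\]
\end{theorem}

\begin{proof}
Assume $n\ge r$. For each pair $(A^-,A^+)$ which occurs, select one test set enclosed by it. Apply \eqref{eq:finite} to the at most $|\Gamma_\delta|^2$ selected sets. Passing from $A$ to the selected set of its pair changes the error by at most $\delta+N_n(\sS;X)/n$, where $\sS$ consists of the sets $A^+\setminus A^-$. By \eqref{eq:thin1} with $p=1/(2r)$ and Lemma~\ref{lem:bern}, $\E N_n(\sS;X)\lesssim n\delta+r\log(2|\Gamma_\delta|)$.
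\end{proof}

\subsection{Burn-in period}

A random burn-in, used only in the proof, transfers all bounds to other initial distributions.

\begin{proposition}\label{prop:start}
Let $X_1\sim\nu$ with $b=\|\rd\nu/\rd\pi\|_2<\infty$, and let $n\ge r$. Then
\[
 \E_\nu D_n-\E_\pi D_n\lesssim\frac rn\log\frac{2bn}{r}\lesssim\frac{r\log b}{n}+\sqrt{\frac rn}.
\]
\end{proposition}

\begin{proof}
Let $j=\lceil\log_2(bn/r)\rceil$. Let $J$ be a sum of $j$ independent geometric variables of mean $2r$, independent of the chain. Then $X_{J+1}\sim\nu Q^j$, with $Q$ from Lemma~\ref{lem:thin} for $p=1/(2r)$, and $\|\nu Q^j-\pi\|_{\rm tv}\le2^{-j}b\le r/n$. Moving the window of $n$ states by $J$ steps changes the discrepancy by at most $J/n$, and $\E J=2rj$.
\end{proof}

If the chain is generated from uniform variables by a generator function and an update function, as in \cite{DR14}, then some deterministic driver sequence does at least as well as the expectation. Each of our upper bounds is therefore also an existence theorem for Markov chain quasi-Monte Carlo.

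\section{Lower bounds}\label{sec:lower}

\subsection{Balls in graphs of large girth}

By \cite{LPS88}, there are arbitrarily large degrees $\Delta$ with the following property: there are finite $\Delta$-regular graphs of arbitrarily large girth whose simple random walk has norm at most $2/\sqrt\Delta$ on $L_2^0$. We always choose $\Delta$ first. We then take the girth large in terms of all other parameters.

Write $U(z)$ for the ball of radius $n$ around a vertex $z$. For large girth these balls have arbitrarily small uniform measure. Moreover, the $n$-neighbourhood of any set $S$ of bounded size induces a forest, since it has fewer vertices than the girth. The nonempty traces of the balls $U(z)$ on $S$ are then traces of balls in that forest. The first part of the next lemma is well known; see \cite{BT15} for the VC dimension of balls in graphs.

\begin{lemma}\label{lem:balls}
In a forest the following hold.
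\begin{enumerate}[(i)]
\item On three vertices, the three two-point subsets are not all traces of balls. In particular, balls have VC dimension at most two.
\item Unions of at most $w$ balls have VC dimension less than $10w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Root each tree, and let $S$ be a finite set of vertices. Consider a ball with centre $z$ and radius $\varrho$, and let $x$ be any deepest vertex of its trace on $S$. We claim that the trace equals
\begin{equation}\label{eq:nested}
 \{y\in S:\depth(y)\le\depth(x),\ \dist(x,y)\le t\}
\end{equation}
for some $t$. Let $a$ be the deepest common ancestor of $z$ and $x$. Put $\varrho'=\varrho-\dist(z,a)\ge\dist(a,x)$ and $t=\dist(x,a)+\varrho'$. Let $y$ be a vertex of the same tree with $\depth(y)\le\depth(x)$. If $y$ lies in the subtree of $a$, then $\dist(a,y)\le\dist(a,x)\le\varrho'$, so $y$ lies in the ball and $\dist(x,y)\le t$. Otherwise the paths from $z$ and from $x$ to $y$ both pass through $a$, and both conditions are equivalent to $\dist(a,y)\le\varrho'$. This proves the claim.

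For fixed $x$ the sets \eqref{eq:nested} are nested. Taking for $x$ a deepest one of three vertices gives (i).

For (ii) let $|S|=10w$. A trace is a union of at most $w$ sets \eqref{eq:nested} with distinct vertices $x$. There are at most $(10e)^w$ choices for these vertices. Add the sets in a fixed order of the vertices. By nestedness, each partial union is determined by the previous one and the number of new points. These numbers have sum at most $10w$, which leaves at most $\binom{11w}{w}\le(11e)^w$ choices. Finally, $110e^2<2^{10}$.
\end{proof}

\subsection{Optimality of the discrepancy bound}

\begin{theorem}\label{thm:lower}
Let $v\ge2$, $r\ge2$, $\tau\ge4r$ and $n\ge1$ be integers. There are a class of VC dimension at most $v$ and a stationary reversible chain on a finite set, with relaxation time at most $r$ and averaged mixing time at most $\tau$, such that
\[
 \E D_n\gtrsim\min\Big\{1,\ \sqrt{\frac{vr}{n}}+\frac{v\tau}{n}\log\Big(e+\frac n{v\tau}\Big)\Big\}.
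\]
\end{theorem}

\begin{proof}
It suffices to treat the two terms separately. Both examples have uniform $\pi$ and \emph{refresh} with some probability $q$ at each step, that is, they draw a new state from $\pi$. Then $\|K^j(x,\cdot)-\pi\|_{\rm tv}\le(1-q)^j$, and the averaged mixing time is at most $\lceil4/q\rceil$.

For the first term let $\A$ consist of all subsets of $\{1,\dots,v\}$. The chain refreshes with probability $q=1/r$ and otherwise stays where it is. Its relaxation time is $r$. Given the refresh times, the empirical measure is a weighted average of $J$ independent uniform points, and $\E J\le1+n/r$. By convexity and symmetry, equal weights minimize the expected discrepancy. For equal weights it is
\[
 \frac v{2J}\,\E\,|\mathrm{Bin}(J,1/v)-J/v|\gtrsim\min\{1,\sqrt{v/J}\}.
\]
Since $J\le2+2n/r$ with probability at least $1/2$, we obtain $\E D_n\gtrsim\min\{1,\sqrt{vr/n}\}$.

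For the second term take one of the graphs above with $\Delta\ge16$. The chain refreshes with probability $q=4/\tau\le1/2$ and otherwise makes a random walk step. Its relaxation time is at most two. Let $w=\min\{n,\max\{1,\lfloor v/10\rfloor\}\}$ and let $\A$ consist of the unions of at most $w$ balls $U(z)$. For large girth, $\A$ has VC dimension at most $v$ by Lemma~\ref{lem:balls}, and its members have measure at most $1/(2n)$. Hence $D_n\ge N_n(\A;X)/(2n)$.

Consider $w$ disjoint time blocks of length $b=\lfloor n/w\rfloor$, and put
\[
 \ell=\min\Big\{b,\Big\lceil\frac{\log(e+bq)}{4q}\Big\rceil\Big\}.
\]
Each block contains at least $\max\{1,bq/\log(e+bq)\}$ disjoint stretches of $\ell$ consecutive times. Independently, each stretch has no refresh between its states with probability $(1-q)^{\ell-1}\ge(e+bq)^{-1/2}$. So each block contains such a stretch with probability bounded below by an absolute constant. The states of that stretch lie in one ball. Using one ball per block gives
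\[
 \E N_n(\A;X)\gtrsim w\ell\gtrsim\min\big\{n,\ v\tau\log(e+n/(v\tau))\big\}.\qedhere
\]
\end{proof}

\subsection{Arbitrary driver sequences and arbitrary learning rules}

Call a reversible kernel \emph{$\varepsilon$-expanding} if it lives on a finite subset of the ground set, has uniform stationary distribution there, and has norm at most $\varepsilon$ on $L_2^0$.

\begin{theorem}\label{thm:fail}
There are countable classes $\A_1$ and $\A_2$, on countable ground sets and of VC dimension at most two and four respectively, such that the following hold for all $n\ge1$ and $\varepsilon>0$.
\begin{enumerate}[(i)]
\item There is an $\varepsilon$-expanding kernel for which every trajectory of positive probability satisfies $D^*_{\A_1,\pi}(x_1,\dots,x_n)\ge1-\varepsilon$.
\item Consider any rule, possibly randomized, which receives $(X_i,1_A(X_i))_{i\le n}$ and an independent point $X\sim\pi$, and predicts $1_A(X)$. There are $A\in\A_2$ and a stationary chain with an $\varepsilon$-expanding kernel for which the rule errs with probability at least $1/2-\varepsilon$.
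\end{enumerate}
\end{theorem}

In (ii) the rule knows the class, but not the kernel or its stationary distribution.

\begin{proof}
It is enough to construct a finite example for each $n$ and each rational $\varepsilon$. The union of the classes, placed on disjoint ground sets, obeys the same bound on the VC dimension. Take a graph as above with $2/\sqrt\Delta\le\varepsilon$, with large girth, and such that balls of radius $3n$ have measure at most $\varepsilon$. Let $(Z_i)$ be its stationary random walk.

For (i) use this walk and the balls $U(z)$. Every trajectory of length $n$ stays in the ball around its first point.

For (ii) let $\Omega$ be the set of ordered pairs $(z,y)$ of vertices with $\dist(z,y)>3n$. Say that $(z,y)$ is \emph{hidden} from $x$ if $x\in U(z)\cup\{y\}$. For $\xi\in\{0,1\}^\Omega$, let $s_\xi(x)$ consist of the vertex $x$ and the restriction of $\xi$ to the pairs not hidden from $x$. The points $s_\xi(x)$ form the ground set. Define
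\[
 \ell_\xi(x)=\sum_{z:(z,x)\in\Omega}\xi(z,x)\bmod2,\qquad A_\xi=\{s_\xi(x):\ell_\xi(x)=1\}.
\]
For each $\xi$, the sequence $X_i=s_\xi(Z_i)$ is a relabelled copy of the random walk. An independent stationary point is $X=s_\xi(Z)$, with $Z$ a uniform vertex.

Choose $\xi$ uniformly and let $A=A_\xi$. With probability at least $1-\varepsilon$ we have $(Z_1,Z)\in\Omega$. This pair is hidden from $Z_1,\dots,Z_n$ and from $Z$, and $Z$ differs from all $Z_i$. Flipping $\xi(Z_1,Z)$ therefore leaves the whole input of the rule unchanged, but flips the correct answer $\ell_\xi(Z)$. The error probability is at least $(1-\varepsilon)/2$ on average over $\xi$, and hence for some $\xi$.

It remains to bound the VC dimension. Suppose five points are shattered. They all lie in some $A_\xi$, and we identify them with a set $S$ of five vertices. Let $\xi'$ differ from $\xi$ on a nonempty set $E\subseteq\Omega$. The trace $F\subseteq S$ of $A_{\xi'}$ satisfies
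\begin{equation}\label{eq:sandwich}
 S\cap\bigcap_{(z,y)\in E}U(z)\ \subseteq\ F\ \subseteq\ \bigcap_{(z,y)\in E}\big(U(z)\cup\{y\}\big).
\end{equation}
Indeed, the set on the right is where $s_\xi=s_{\xi'}$. A vertex of the set on the left is not the second entry of a pair in $E$, so its label is unchanged as well.

Some trace has four elements. By \eqref{eq:sandwich}, three vertices $a,b,c\in S$ lie in one ball, so their mutual distances are at most $2n$. Now choose $\xi'$ with $F=\{a,b\}$. For $(z,y)\in E$ the vertex $y$ has distance more than $2n$ from $U(z)$, so $a,b\in U(z)$. By the first inclusion in \eqref{eq:sandwich}, one of these balls omits $c$. The same argument applies to $\{a,c\}$ and $\{b,c\}$, contradicting Lemma~\ref{lem:balls}(i).
\end{proof}

\begin{remark}
Generate the walk in (i) by an update function which always selects a neighbour. Then every driver sequence has discrepancy at least $1-\varepsilon$. The existence theorem \eqref{eq:DR} thus has no analogue in terms of the VC dimension alone. By (F2), it also has none in terms of covering numbers in $L_2(\pi)$, such as Dudley's entropy integral.
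\end{remark}

\section{Beyond delta-covers: the Littlestone dimension}\label{sec:L}

For a class $V$, a point $x$ and $b\in\{0,1\}$ put $V_{x,b}=\{A\in V:1_A(x)=b\}$.

\begin{definition}[Littlestone \cite{Li88}]\label{def:L}
The empty class has $\Ldim=-1$, and every nonempty class has $\Ldim\ge0$. For $\ell\ge0$ we have $\Ldim V\ge\ell+1$ if and only if there is a point $x$ with $\Ldim V_{x,0}\ge\ell$ and $\Ldim V_{x,1}\ge\ell$.
\end{definition}

Equivalently, $\Ldim V\ge\ell$ if some adaptive scheme of $\ell$ membership queries admits all $2^\ell$ answer sequences. The Littlestone dimension is monotone, and it lies between the VC dimension and $\log_2|V|$.

\subsection{Useful tools: counting and refinement}

The following counting argument is due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS09}.

\begin{lemma}\label{lem:count}
Let $\Ldim\A\le L$ with $L\ge1$. A deterministic procedure which makes at most $q$ adaptive membership queries to an unknown $A\in\A$ has at most $\sum_{i\le L}\binom qi\le(q+1)^L$ possible answer sequences. With at most $q$ queries to each of two unknown sets, the square of this bound holds. In particular, $\Ldim\{A\sd A':A,A'\in\A\}<10L$.
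\end{lemma}

\begin{proof}
Let $V$ be the class of sets consistent with the answers so far. Predict the answer at $x$ by a value $b$ which maximizes $\Ldim V_{x,b}$, with a fixed rule for ties. A wrong prediction lowers $\Ldim V$, so there are at most $L$ of them, and their positions determine all answers. For two sets use two such predictors. The last assertion follows from $(10e)^{2L}<2^{10L}$.
\end{proof}

Let $\A$ be finite and $\emptyset\ne V\subseteq\A$. For each $x$, at most one of $V_{x,0}$ and $V_{x,1}$ has the same dimension as $V$. Put
\[
 H_V=\{x:\Ldim V_{x,1}=\Ldim V\}.
\]
We call $V$ \emph{irreducible} if for every $x$ exactly one of them has the same dimension as $V$. This is the simplest case of a notion from \cite{GGKM21}. Its use is that
\begin{equation}\label{eq:same}
 V'\subseteq V,\quad V'\text{ irreducible},\quad\Ldim V'=\Ldim V\qquad\Longrightarrow\qquad H_{V'}=H_V.
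\end{equation}
Indeed, the value $b$ which preserves the dimension of $V'$ at $x$ also preserves that of $V$.

\begin{lemma}\label{lem:refine}
Let $\A$ be finite with $\Ldim\A\le L$, let $0<\varepsilon\le1/2$, and let $M$ be at least the size of the net in \textup{(F3)} for VC dimension $L$. There is a deterministic procedure which, given $V\subseteq\A$ and at most $(L+1)M$ membership queries to an unknown $A\in V$, returns an irreducible class $V'$ with
\[
 A\in V'\subseteq V\qquad\text{and}\qquad\pi(H_{V'}\sd A)\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Repeat the following step, making all choices by a fixed rule. If $V$ is not irreducible, query a point $x$ at which both restrictions have smaller dimension, and replace $V$ by $V_{x,1_A(x)}$. If $V$ is irreducible, query a set of at most $M$ points which meets every set $H_V\sd A'$, $A'\in\A$, of measure greater than $\varepsilon$. Such a set exists by (F3), since this class has the same VC dimension as $\A$. If $A$ and $H_V$ agree on these points, stop. Otherwise replace $V$ by $V_{x,1_A(x)}$ for a point $x$ of disagreement. Every replacement lowers the dimension, so there are at most $L+1$ steps.
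\end{proof}

We call $V'$ the \emph{refinement of $V$ along $A$}.

\subsection{Mixing with respect to the test sets}

The next proposition is the central step. It shows that, from a typical starting point, the chain approaches $\pi$ on all test sets simultaneously in a time which does not depend on the state space.

\begin{proposition}\label{prop:mix}
Let $Q$ be a transition kernel with stationary distribution $\pi$ and $\|Q\|_{L_2^0\to L_2^0}\le1/2$. Let $\A$ be countable with $\Ldim\A\le L$, where $L\ge1$, and let $0<\varepsilon\le1/2$. There is a positive integer $T\lesssim L^3\log(L/\varepsilon)$, depending only on $L$ and $\varepsilon$, such that
\[
 \int_G\sup_{A\in\A}|Q^T(z,A)-\pi(A)|\,\pi(\rd z)\le2\varepsilon.
\]
\end{proposition}

\begin{proof}
We may assume that $\A$ is finite. With a sufficiently large absolute constant $C$, put
\[
 h=L+1,\qquad M=\lceil C(L/\varepsilon)^5\rceil,\qquad u=\lceil17L^2\log_2M\rceil,\qquad T=hu.
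\]
Consider the complete $M$-ary tree of height $h$ with root $o$. Let $Z_o\sim\pi$. Given the state $Z_w$ of a node, draw the states of its children independently from $Q^u(Z_w,\cdot)$. Let $\mu_w$ be the empirical measure of the states at the leaves below $w$. Since $\E[\mu_o\mid Z_o]=Q^T(Z_o,\cdot)$, by Jensen's inequality it suffices to show that
\begin{equation}\label{eq:goal}
 \E\sup_{A\in\A}|\mu_o(A)-\pi(A)|\le2\varepsilon.
\end{equation}

\emph{Step 1: a short list at each node.} For $A\in\A$ define classes $V_w(A)\ni A$, starting at the leaves. At a leaf $w$, take the refinement of $\A_{Z_w,1_A(Z_w)}$ along $A$. At an inner node $w$, take the refinement along $A$ of the intersection of the classes $V_{w'}(A)$ over the children $w'$ of $w$. Put $H_w(A)=H_{V_w(A)}$. All members of $V_w(A)$ agree with $A$ at the states of the leaves below $w$, and hence so does $H_w(A)$. Thus
\begin{equation}\label{eq:agree}
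 \mu_w(H_w(A))=\mu_w(A),\qquad\pi(H_w(A)\sd A)\le\varepsilon.
\end{equation}
The list $\sL_w=\{H_w(A):A\in\A\}$ depends only on the states at the leaves below $w$. Given these states, $H_w(A)$ is computed with at most $2M^h(hM+1)<M^{h+3}$ queries to $A$. By Lemma~\ref{lem:count},
\[
 |\sL_w|\le N:=M^{(h+3)L}.
\]

\emph{Step 2: siblings share only frequent sets.} Let $p_j(H)=\P(H\in\sL_w)$ for a node $w$ of height $j$. Only finitely many sets $H$ can occur, and $\sum_Hp_j(H)\le N$. Put $\theta=M^{-h-3}/N$ and
\[
 \sH=\{H:p_j(H)\ge\theta\text{ for some }0\le j\le h\}.
\]
This family is deterministic, and $|\sH|\le(h+1)N/\theta\le M^{16L^2}$.

Let $w'$ and $w''$ be siblings of height $j$, and let $g_H(z)=\P(H\in\sL_{w'}\mid Z_{w'}=z)$. The function $g_H$ takes values in $[0,1]$ and has mean $p_j(H)$. The two lists are independent given the state of the parent, so
\[
 \P(H\in\sL_{w'}\cap\sL_{w''})=\|Q^ug_H\|_2^2\le p_j(H)^2+4^{-u}p_j(H).
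\]
As $4^{-u}\le\theta$, the sum of these probabilities over $H\notin\sH$ is at most $2N\theta=2M^{-h-3}$. There are at most $M^{h+1}$ pairs of siblings. Hence, outside an event $E$ of probability at most $2M^{-2}$, every set common to the lists of two siblings belongs to $\sH$.

\emph{Step 3: most leaves lie below a frequent set.} Assume that $E$ does not occur, and let $A\in\A$ be arbitrary. The dimension of $V_w(A)$ cannot decrease from a node to a child. Call an inner node \emph{stable} if at least two of its children have the same dimension as the node itself. By \eqref{eq:same}, the set $H_w(A)$ of a stable node occurs in the lists of both children, so $H_w(A)\in\sH$. By \eqref{eq:agree}, a stable node satisfies
\[
 |\mu_w(A)-\pi(A)|\le\varepsilon+e_w,\qquad\text{where }e_w=\max_{H\in\sH}|\mu_w(H)-\pi(H)|.
\]
Here $e_w=0$ if $\sH$ is empty.

At an inner node which is not stable, all children but at most one have strictly larger dimension. The dimension lies between $0$ and $L$, so it cannot increase in each of $h=L+1$ steps. By following a uniformly random path from the root, we see that at most a fraction $h/M$ of the leaves have no stable ancestor. Group the other leaves by their stable ancestor closest to the root. This gives
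\begin{equation}\label{eq:tree}
 |\mu_o(A)-\pi(A)|\le\frac hM+\varepsilon+\sum_{w\text{ inner}}M^{-\depth(w)}e_w.
\end{equation}
The right-hand side does not depend on $A$.

\emph{Step 4: the frequent sets are sampled accurately.} Let $w$ have height $j\ge1$. Given $Z_w$, the number $\mu_w(H)$ is an average of $M$ independent $[0,1]$-valued variables with mean $Q^{ju}(Z_w,H)$. By Hoeffding's inequality and the norm bound on $Q$,
\[
 \E e_w\le\sqrt{\frac{\log(2M^{16L^2})}{2M}}+M^{16L^2}2^{-u}\le4L\sqrt{\frac{\log M}{M}}.
\]
The weights in \eqref{eq:tree} sum to $h$. The left-hand side of \eqref{eq:goal} is therefore at most
\[
 \varepsilon+\frac2{M^2}+\frac hM+4hL\sqrt{\frac{\log M}{M}}\le2\varepsilon,
\]
by the choice of $M$.
\end{proof}

\subsection{Discrepancy bounds}

Proposition~\ref{prop:mix} controls test sets chosen with knowledge of the starting point. The next lemma allows the set to depend on the whole trajectory.

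\begin{lemma}\label{lem:online}
There is an absolute constant $C_0\ge2$ with the following property. Let $\sS$ be finite with $\Ldim\sS\le L$, where $L\ge1$, and let $k\ge C_0L$. Suppose that $Y_1,\dots,Y_k$ are random points such that, almost surely,
\[
 \P(Y_j\in B\mid Y_1,\dots,Y_{j-1})\le\frac1{4k^2}\qquad\text{for all }j\le k\text{ and }B\in\sS.
\]
Then $\E N_k(\sS;Y)\le4L+1$.
\end{lemma}

\begin{proof}
Replacing each point by its atom in the algebra generated by $\sS$, we may assume that the ground set is finite. Fix $k$. Let $f(\ell,i)$ be the supremum of the probability that some $B\in V$ is visited at least $i$ times. The supremum is taken over all $V\subseteq\sS$ with $\Ldim V\le\ell$, and all processes of length at most $k$ which satisfy the displayed condition. We have $f(-1,i)=0$ and $f(\ell,0)\le1$.

Let $\Ldim V=\ell\ge0$ and $i\ge1$. Let $\nu_j$ be the conditional law of $Y_j$ given the past, and let $\sigma$ be the first $j$ with $\nu_j(H_V)>1/(2k^2)$, or infinity if there is none. Suppose $B\in V$ is visited at least $i$ times, first at time $j$. We distinguish three cases.

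First let $j\ge\sigma$. Every member of $V$ has measure less than $1/2$ under $\nu_\sigma(\cdot\mid H_V)$. By (F3), applied to the complements, there are at most $C_0L\le k$ points $x\in H_V$ such that each member of $V$ omits one of them. These points are determined before $Y_\sigma$ is drawn. The corresponding classes $V_{x,0}$ cover $V$ and have dimension less than $\ell$. So this case has probability at most $kf(\ell-1,i)$.

Next let $j<\sigma$ and $Y_j\in H_V$. Summing over $j$ shows that this case has probability at most $k\cdot(2k^2)^{-1}f(\ell,i-1)$.

Finally let $Y_j\notin H_V$. Then $B$ lies in the class $V_{Y_j,1}$, which has dimension less than $\ell$. Summing over $j$ gives the bound $kf(\ell-1,i-1)$.

Classes of dimension less than $\ell$ are covered by the first of these bounds. Altogether
\[
 f(\ell,i)\le kf(\ell-1,i)+\frac1{2k}f(\ell,i-1)+kf(\ell-1,i-1).
\]
Induction on $\ell+i$ yields $f(\ell,i)\le(4k^2)^\ell k^{-i}\le k^{4\ell-i}$. Now sum $\min\{1,f(L,i)\}$ over $i\ge1$.
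\end{proof}

\begin{theorem}\label{thm:L}
Let $K$ be reversible with relaxation time $r<\infty$. Let $\A$ be countable, with VC dimension at most $v$ and Littlestone dimension at most $L$, where $1\le v\le L$. Then the stationary chain satisfies, for all $n$,
\[
 \E D_n\lesssim\sqrt{\frac{vr}{n}}+\frac{rL^4\log(2L)}{n}.
\]
\end{theorem}

\begin{proof}
We may assume that $\A$ is finite and $n\ge10C_0Lr$. Use Lemma~\ref{lem:thin} with $p=1/(2r)$, and put $k=2m$ and $\delta=1/(8k^2)$. Then $10C_0L\le n/r\le k\le3n/r$. By Lemma~\ref{lem:count}, $\Ldim\A_\delta\le10L$.

Apply Proposition~\ref{prop:mix} to $\A_\delta$ with $\varepsilon=1/(16k^3)$. This gives $T\lesssim L^3\log k$. Call a state $z$ \emph{good} if $Q^T(z,B)\le1/(4k^2)$ for all $B\in\A_\delta$. By Markov's inequality, the states which are not good have measure at most $1/k$.

For $T<j\le k$ put $Y'_j=Y_j$ if $Y_{j-T}$ is good. Otherwise let $Y'_j$ be an extra point lying in no test set. Along each residue class modulo $T$, the sequence $Y'$ satisfies the condition of Lemma~\ref{lem:online}; we pad it to length $k$ with the extra point. Counting separately the first $T$ states and the replaced states, we find
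\[
 \E N_k(\A_\delta;Y)\le T+1+T(40L+1)\lesssim L^4\log k.
\]
By \eqref{eq:thin1} and \eqref{eq:reduce},
\[
 \E D_n\lesssim\sqrt{\frac vk}+\frac{L^4\log k}{k}.
\]
If $k\le(2L)^{16}$, then $\log k\lesssim\log(2L)$. Otherwise $L^4\le k^{1/4}$, and the first term dominates.
\end{proof}

\begin{remark}\label{rem:linear}
Fix the degree $\Delta$ in the example of Theorem~\ref{thm:fail}(i). Each vertex lies in at most $\Delta^{n+1}$ balls $U(z)$, so these balls have Littlestone dimension at most $1+(n+1)\log_2\Delta$. Hence the second term in Theorem~\ref{thm:L} must grow at least linearly in $L$, even for $v=2$ and $r\le2$.
\end{remark}

\subsection{A converse}

Call a countable class \emph{admissible} if $\E D_n\to0$ uniformly over all stationary reversible chains with relaxation time at most three. By Lemma~\ref{lem:thin}, the convergence is then uniform under any fixed bound on the relaxation time. Bounds on combinatorial dimensions can be checked on boundedly many points at a time, which motivates the next definition.

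\begin{definition}
A class $\sS$ is \emph{$k$-locally contained} in $\A$ if, for any points $y_1,\dots,y_k$ of its ground set, there are $x_1,\dots,x_k\in G$ with
\[
 \{(1_B(y_i))_{i\le k}:B\in\sS\}\subseteq\{(1_A(x_i))_{i\le k}:A\in\A\}.
\]
Further, $\A^\oplus$ denotes the class of all sets
\[
 \{(x,y)\in G^2:1_A(x)+1_A(y)+1_{A'}(x)+1_{A'}(y)\text{ is odd}\},\qquad A,A'\in\A.
\]
\end{definition}

\begin{theorem}\label{thm:converse}
A class $\A$ has finite Littlestone dimension if and only if, for some $k$, every countable class which is $k$-locally contained in $\A^\oplus$ is admissible.
\end{theorem}

\begin{proof}
Let $\Ldim\A\le L$. If $\Ldim\A^\oplus\ge\ell$, Lemma~\ref{lem:count} gives $2^\ell\le(2\ell+1)^{2L}$. So $L'=\Ldim\A^\oplus$ is finite. A query scheme of depth $L'+1$ involves fewer than $k=2^{L'+1}$ points. Every class $k$-locally contained in $\A^\oplus$ therefore has Littlestone dimension at most $L'$, and Theorem~\ref{thm:L} applies.

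Now let $\Ldim\A=\infty$ and fix $k$. By a theorem of Shelah, see \cite{ALMM19}, for every $s$ there are points $x_1,\dots,x_s$ and sets $A_1,\dots,A_s\in\A$ such that $x_i\in A_j$ if and only if $i\le j$. For each $n$ take a graph as in Section~\ref{sec:lower}, with degree $\Delta\ge36n$ and with girth large in terms of $k$, $n$ and $\Delta$. The ground set is the disjoint union of the edge sets of these graphs. Let $\sS$ consist of the edge sets of paths of length at most $n$ in the $n$th graph, for all $n$.

We check that $\sS$ is $k$-locally contained in $\A^\oplus$. Given $k$ edges, the paths in $\sS$ which contain one of them lie in a finite forest. Extend it to a rooted tree and number its vertices in depth-first order. The vertices below an edge then form an interval $[a,b)$. The edge lies on the path from $i$ to $j$ if and only if exactly one of $i,j$ lies in $[a,b)$. This holds if and only if
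\[
 1_{A_i}(x_a)+1_{A_i}(x_b)+1_{A_j}(x_a)+1_{A_j}(x_b)
\]
is odd. So we may assign the point $(x_a,x_b)$ to the edge. The empty pattern is obtained from $i=j$.

Finally, $\sS$ is not admissible. In the $n$th graph let $Z_0$ be a uniform vertex. Let $X_i$ be a uniform edge at $Z_{i-1}$, and let $Z_i$ be a uniform endpoint of $X_i$. Then $(X_i)$ is a stationary reversible chain on the edges. Its nonzero eigenvalues are those of the lazy walk $(Z_i)$, so $\Lambda\le(1+1/3)/2$ and $r\le3$. In each step the walk traverses $X_i$ with probability $1/2$. With probability at least $1-n/\Delta$ it does not backtrack in $n$ steps, and then the traversed edges form a member of $\sS$. Every member of $\sS$ has measure at most $n/\Delta$. Hence $\E D_n\ge1/2-2n/\Delta\ge1/4$.
\end{proof}

\begin{remark}
The theorem does not say that every admissible class has finite Littlestone dimension. Let $\A$ be the class of half-lines $(-\infty,x)$ with rational $x$, so that $\Ldim\A=\infty$. The members of $\A^\oplus$ are symmetric differences of four coordinate half-planes. They have $\delta$-covers of size $O(\delta^{-4})$ for every $\pi$, so $\A^\oplus$ is admissible by Theorem~\ref{thm:cover}. Theorem~\ref{thm:converse} shows that, for any fixed $k$, this cannot be deduced from its patterns on $k$ points.
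\end{remark}

\section{Application}\label{sec:app}

\subsection{Anchored boxes}

Let $\mathscr B$ be the class of boxes $\prod_{i=1}^d(-\infty,x_i)$. It has VC dimension $d$, and the boxes with rational corners give the same discrepancy. For the uniform distribution on the cube, covers of the following size are known from \cite{Gn08}.

\begin{lemma}\label{lem:boxes}
For every probability measure $\pi$ on $\R^d$ and $0<\delta\le1$, the class $\mathscr B$ has a $\delta$-cover with at most $2(2e/\delta)^d$ members.
\end{lemma}

\begin{proof}
Let $A$ be the box with corner $x$, and put $C_0=\R^d$. Given $C_{i-1}$, define
\[
 F_i(t)=\pi(C_{i-1}\cap\{y:y_i\ge t\}),\qquad k_i=\lfloor dF_i(x_i)/\delta\rfloor.
\]
Let $I_i^-$ and $I_i^+$ be the intersection and the union of the half-lines $(-\infty,t)$ with $\lfloor dF_i(t)/\delta\rfloor=k_i$. Put
\[
 C_i=C_{i-1}\cap\{y:y_i\in I_i^-\},\qquad E_i=C_{i-1}\cap\{y:y_i\in I_i^+\setminus I_i^-\}.
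\]
By continuity of measures, $\pi(E_i)\le\delta/d$. Also $C_d\subseteq A\subseteq C_d\cup E_1\cup\dots\cup E_d$. Both enclosing sets are determined by $(k_1,\dots,k_d)$. Since $k_i\delta/d\le\pi(C_{i-1}\setminus C_i)$, we have $\sum_ik_i\le d/\delta$. The number of such tuples is at most $\binom{d+\lfloor d/\delta\rfloor}{d}\le(2e/\delta)^d$.
\end{proof}

\begin{corollary}
Let $K$ be a reversible kernel on a Borel subset of $\R^d$ with relaxation time $r<\infty$, and let $X_1\sim\nu$ with $\rd\nu/\rd\pi\in L_2(\pi)$. Then
\[
 \E_\nu D^*_{\mathscr B,\pi}(X_1,\dots,X_n)\lesssim\sqrt{\frac{dr}{n}}+\frac rn\log\Big\|\frac{\rd\nu}{\rd\pi}\Big\|_2 .
\]
For every generator function of $\nu$ and update function of $K$, some driver sequence satisfies the same bound.
\end{corollary}

\begin{proof}
Assume $n\ge dr$. Combine Theorem~\ref{thm:cover} and Lemma~\ref{lem:boxes} for $\delta=\sqrt{dr/n}$ with Proposition~\ref{prop:start}.
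\end{proof}

The corresponding estimate in \cite{DR14} has $d\log n+3d^2\log(5d)$ in place of $d$, has the initial density under the square root, and assumes a bounded state space.

\subsection{Hyperplanes over finite fields}

Let $\A$ be the class of affine hyperplanes in $\mathbb F_q^d$. Predict that a point belongs to the unknown hyperplane exactly when it lies in the affine hull of the known members. Each error reveals a new affinely independent member, so there are at most $d$ errors, and $\Ldim\A\le d$. Theorem~\ref{thm:L} gives
\[
 \E D_n\lesssim\sqrt{\frac{dr}{n}}+\frac{rd^4\log(2d)}{n}
\]
for every stationary reversible chain on $\mathbb F_q^d$ with relaxation time $r$, uniformly in $q$.

Such uniformity cannot come from $\delta$-covers, even for $d=2$ and uniform $\pi$. Two distinct random points of a random line form a uniformly random pair of distinct points. So the proportion of a random line which lies in a set $B$ has mean $\pi(B)$ and variance at most $1/(4q)$. A set with $\pi(B)\le1/2$ therefore contains at most a fraction $1/q$ of the lines. For $q\ge4$, every $\frac14$-cover has at least $q$ members.

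\section{Concluding remarks}

In all our upper bounds the term of order $n^{-1/2}$ is the one suggested by counting $n/r$ effectively independent samples. What a spectral gap fails to control is the time spent in a very small test set which is chosen after the trajectory is known. A mixing time, a $\delta$-cover and the Littlestone dimension each bound this time, whereas the VC dimension does not.

Two questions remain. The optimal dependence on $L$ in Theorem~\ref{thm:L} lies between $L$ and $L^4\log(2L)$, and we do not know where. Also, our lower bounds use chains which look like trees over long distances. It would be useful to know for which of the standard high-dimensional samplers the mixing time can be removed from Theorem~\ref{thm:upper} for all VC classes.

\begin{thebibliography}{99}\small

\bibitem{Ad08} R.~Adamczak, A tail inequality for suprema of unbounded empirical processes with applications to Markov chains, \emph{Electron. J. Probab.} 13 (2008), 1000--1034.

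\bibitem{AN10} T.~M. Adams and A.~B. Nobel, Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling, \emph{Ann. Probab.} 38 (2010), 1345--1367.

\bibitem{Ai11} C.~Aistleitner, Covering numbers, dyadic chaining and discrepancy, \emph{J. Complexity} 27 (2011), 531--540.

\bibitem{AD87} D.~Aldous and P.~Diaconis, Strong uniform times and finite random walks, \emph{Adv. in Appl. Math.} 8 (1987), 69--97.

\bibitem{ABDMNY21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor and E.~Yogev, Adversarial laws of large numbers and optimal regret in online classification, \emph{Proc. STOC}, 2021.

\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran, Private PAC learning implies finite Littlestone dimension, \emph{Proc. STOC}, 2019.

\bibitem{BPS09} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz, Agnostic online learning, \emph{Proc. COLT}, 2009.

\bibitem{BP19} P.~Bertail and F.~Portier, Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis--Hastings, \emph{Bernoulli} 25 (2019), 3912--3938.

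\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989), 929--965.

\bibitem{BT15} N.~Bousquet and S.~Thomass\'e, VC-dimension and Erd\H{o}s--P\'osa property, \emph{Discrete Math.} 338 (2015), 2302--2317.

\bibitem{BLM20} M.~Bun, R.~Livni and S.~Moran, An equivalence between private classification and online prediction, \emph{Proc. FOCS}, 2020.

\bibitem{DDDJ19} Y.~Dagan, C.~Daskalakis, N.~Dikkala and S.~Jayanti, Learning from weakly dependent data under Dobrushin's condition, \emph{Proc. COLT}, 2019.

\bibitem{DR14} J.~Dick and D.~Rudolf, Discrepancy estimates for variance bounding Markov chain quasi-Monte Carlo, \emph{Electron. J. Probab.} 19 (2014), no.~105, 1--24.

\bibitem{DRZ16} J.~Dick, D.~Rudolf and H.~Zhu, Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo, \emph{Ann. Appl. Probab.} 26 (2016), 3178--3205.

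\bibitem{Ga03} D.~Gamarnik, Extension of the PAC framework to finite and countable Markov chains, \emph{IEEE Trans. Inform. Theory} 49 (2003), 338--345.

\bibitem{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi, Sample-efficient proper PAC learning with approximate differential privacy, \emph{Proc. STOC}, 2021.

\bibitem{Gn08} M.~Gnewuch, Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy, \emph{J. Complexity} 24 (2008), 154--172.

\bibitem{Ha95} D.~Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} 69 (1995), 217--232.

\bibitem{HW87} D.~Haussler and E.~Welzl, $\varepsilon$-nets and simplex range queries, \emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{HNWW01} S.~Heinrich, E.~Novak, G.~W. Wasilkowski and H.~Wo\'zniakowski, The inverse of the star-discrepancy depends linearly on the dimension, \emph{Acta Arith.} 96 (2001), 279--302.

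\bibitem{Le98} P.~Lezaud, Chernoff-type bound for finite Markov chains, \emph{Ann. Appl. Probab.} 8 (1998), 849--867.

\bibitem{Li88} N.~Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, \emph{Mach. Learn.} 2 (1988), 285--318.

\bibitem{LPS88} A.~Lubotzky, R.~Phillips and P.~Sarnak, Ramanujan graphs, \emph{Combinatorica} 8 (1988), 261--277.

\bibitem{Nu78} E.~Nummelin, A splitting technique for Harris recurrent Markov chains, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 309--318.

\bibitem{RST15} A.~Rakhlin, K.~Sridharan and A.~Tewari, Sequential complexities and uniform martingale laws of large numbers, \emph{Probab. Theory Related Fields} 161 (2015), 111--153.

\bibitem{Ta94} M.~Talagrand, Sharper bounds for Gaussian and empirical processes, \emph{Ann. Probab.} 22 (1994), 28--76.

\bibitem{Yu94} B.~Yu, Rates of convergence for empirical processes of stationary mixing sequences, \emph{Ann. Probab.} 22 (1994), 94--116.

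\bibitem{ZTPM24} I.~Ziemann, S.~Tu, G.~J. Pappas and N.~Matni, Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss, \emph{Proc. ICML}, 2024.

\end{thebibliography}

\end{document}
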